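# How Many Edges Fit Under a Treewidth Bound?

Claude

*Autonomous unpublished manuscript*

## Abstract

Elidan and Gould learn Bayesian networks by repeatedly adding "treewidth-friendly" edge sets to a model, and they ask whether richer sets can be found. We bound what any method that only adds edges can guarantee in the worst case. Let $R(k,K,m)$ be the number of edges, out of $m$ arbitrary candidates, that can always be added to a graph of treewidth at most $k$ without the treewidth exceeding $K$. If $k\le K<2k$ and $m\ge K-k$, then $R=K-k$, so one edge per unit of treewidth is optimal. If $400k\le K\le m$, then, up to constant factors,

$$R=\sqrt{Km}\,(K/m)^{2^{-\Theta(K/k)}}.$$

In particular, for a tree no fixed treewidth bound guarantees $\sqrt m$ additions, and the smallest bound that does is $\Theta(\log\log m)$. The obstruction is arithmetic: it links the tree of residues modulo powers of two to the tree of residues modulo powers of three.

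**Keywords:** Bayesian networks, structure learning, bounded treewidth, extremal graph theory

## 1. Introduction

A natural way to learn a tractable Bayesian network is to start from the tree of Chow and Liu (1968) and add edges while the treewidth stays within a bound. Elidan and Gould (2008) do so with chains chosen to raise their treewidth estimate by at most one. Their chains often contain several edges in experiments, but in the worst case a unit of treewidth buys only one. They suggest that a finer analysis might admit more complex treewidth-friendly structures.

There are two conflicting reasons for guessing how far this could go. If the candidate edges form a matching of size $m$ between two paths, the theorem of Erdős and Szekeres (1935) selects $\sqrt m$ of them that form a ladder, which has constant treewidth. For two binary trees, the analogue of a ladder is an agreement subtree, and here the worst case has size only $\Theta(\log m)$ (Markin, 2018).

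In this work we show that neither guess is right. Until the treewidth is allowed to double, one edge per unit is the best possible guarantee. Once it may grow by a sufficiently large constant factor, polynomially many candidates can always be added. The exponent stays strictly below $1/2$, and its distance from $1/2$ is exponentially small in that factor. Our impossibility results concern the true treewidth, so they hold for every triangulation procedure and any amount of computation.

Section 2 collects background and Section 3 states the results. Section 4 treats small treewidth bounds. Section 5 constructs large edge sets, and Section 6 proves the corresponding limits. Section 7 returns to Bayesian networks, and Section 8 discusses related work.

## 2. Background

We first record the standard facts and notation used in the proofs.

### 2.1 Treewidth

A tree-decomposition of a graph assigns a *bag* of vertices to each node of a tree. Every edge must lie in a bag, and the bags containing any given vertex must form a nonempty connected set. The width is the largest bag size minus one, and the treewidth $TW(G)$ is the smallest possible width. The treewidth of a Bayesian network is that of its moralized graph. We use the following facts (see Bodlaender, 1998).

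- **(T1)** Taking a minor does not increase treewidth, and adding an edge increases it by at most one. Treewidth is at most two exactly when there is no 4-clique minor.
- **(T2)** Every clique lies in a bag. Gluing two graphs of treewidth at most $K$ along a common clique gives treewidth at most $K$.
- **(T3)** A plane tree, together with a cycle through its leaves in their cyclic order, has treewidth at most three.

### 2.2 Trees

A *binary tree* is a rooted tree in which each node has at most two children. A *subtree* consists of a node and all its descendants. For a node set $U$, let $\partial U$ be the set of tree edges with exactly one end in $U$.

Given node weights, to *walk down to weight $t$* is to start at the root and keep moving to the child with the heavier subtree until that subtree weighs at most $t$. If the weight counts marked leaves and its total exceeds $t\ge1$, the final weight lies in $(t/2,t]$.

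For any tree $T$, the graph $T[w]$ replaces each node by a clique of $w$ vertices and completely joins the cliques of adjacent nodes. It is chordal and has treewidth at most $2w-1$.

### 2.3 Two Classical Theorems

Every sequence of $n$ distinct numbers has a monotone subsequence of length at least $\sqrt n$ (Erdős and Szekeres, 1935).

By the theorem on linear forms in logarithms (Baker, 1975, Theorem 3.1), there is an absolute constant $\kappa$ such that

$$|u\ln2-v\ln3|\ge H^{-\kappa}\qquad\text{for all } H\ge2\text{ and all integers }1\le u,v\le H.\tag{1}$$

## 3. The Limits of Treewidth-Friendly Additions: Overview

We measure what an ideal selection procedure could promise.

**Definition 3.1:** An *instance* is a graph $G$ with a set $F$ of vertex pairs, called *candidates*. A set $Y\subseteq F$ is *feasible* for the bound $K$ if $TW(G+Y)\le K$. The *room* of the instance is the size of a largest feasible set. For $1\le k\le K$, let $R(k,K,m)$ be the minimum room over instances with $TW(G)\le k$ and $|F|=m$.

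Subsets of feasible sets are feasible, and $R$ is nondecreasing in $m$. Our main result is the following.

**Theorem 3.2:** There are absolute constants $c,C>0$ such that, whenever $400k\le K\le m$,

$$c\sqrt{Km}\,(K/m)^{2^{-cK/k}}\ \le\ R(k,K,m)\ \le\ C\sqrt{Km}\,(K/m)^{2^{-CK/k}}.$$

The upper bound holds whenever $k\le K\le m$.

For $k=1$ and large $m$, the upper bound is below $\sqrt m$ when $K$ is at most a small multiple of $\log\log m$. The lower bound exceeds $\sqrt m$ when $K$ is a large multiple of $\log\log m$. This gives the threshold stated in the abstract.

The second result describes smaller bounds. For trees it locates exactly where growth in $m$ begins.

**Theorem 3.3:**

- (a) If $k\le K<2k$ and $m\ge K-k$, then $R(k,K,m)=K-k$.
- (b) If $m\ge2$, then $R(1,2,m)=2$.
- (c) Both $R(1,3,m)$ and $R(k,4k+3,m)$ are at least $m^{1/72}/5$.

The idea behind Theorem 3.2 is as follows. Suppose that the candidates run between two trees. Halving both trees divides the candidates into four classes, of which we keep two opposite ones. With exact halves, recursion would retain about $\sqrt m$ candidates. However, the treewidth bound lets us cut only about $K/k$ tree edges at a time, which leaves an imbalance of $2^{-\Omega(K/k)}$. The harder half of the theorem shows that no other method avoids a loss of this form.

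## 4. Small Treewidth Bounds

Two simple examples settle the first two parts of Theorem 3.3.

**Proof of Theorem 3.3(a):** Any $K-k$ candidates are feasible by (T1).

For the converse, take disjoint $k$-cliques $A$ and $B$. Add vertices $a_0,\dots,a_m$ adjacent to all of $A$, vertices $b_0,\dots,b_m$ adjacent to all of $B$, and the edge $a_0b_0$. This chordal graph has treewidth $k$. The candidates are $a_ib_i$ for $1\le i\le m$.

Suppose that $j=K-k+1\le k$ candidates are added. Contract each of them into a different vertex of $A$, and contract $a_0b_0$ to a single vertex. That vertex, the $j$ chosen vertices of $A$, and $B$ form a clique of size $K+2$. So the treewidth exceeds $K$. ∎

**Proof of Theorem 3.3(b):** A forest with two extra edges has at most two independent cycles, and hence no 4-clique minor.

For the converse, take the path $v_1,\dots,v_{2m}$ with candidates $v_iv_{m+i}$. Adding any three gives, as a minor, a path $u_1,\dots,u_6$ with chords $u_1u_4$, $u_2u_5$ and $u_3u_6$. Contracting $u_1u_2$ and $u_5u_6$ yields a 4-clique. ∎

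## 5. Finding Large Feasible Sets

In this section we prove the lower bounds on $R$. We begin with a splitting lemma that is also needed for the upper bound.

### 5.1 Splitting with a Small Boundary

**Lemma 5.1:** Let $j\ge1$ be an integer and $b=12(j+1)$. In a binary tree, let $U$ be a node set with $|\partial U|\le b$, and mark $n$ leaves belonging to $U$. Then $U$ can be partitioned into two sets, each with at most $b$ boundary edges and with a number of marks within $1+2^{-j-1}n$ of $n/2$.

**Proof:** We first show that, for any $n'$ marked leaves, some union $W$ of at most $j$ subtrees contains a number of them within $\frac12+2^{-j-1}n'$ of $n'/2$. Start with $W$ empty, and let $d$ be $\lfloor n'/2\rfloor$ minus the number of marks in $W$. If $d\ge1$, more than $d$ marks lie outside $W$. Counting only those, walk down to weight $d$ and add the resulting subtree to $W$. The new deficit lies in $[0,d/2)$, so $j$ rounds suffice.

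Next, charge each edge of $\partial U$ to its end in $U$, and let $\omega$ denote charge. A node has charge at most three. Walk down to charge $2b/3$, reaching a subtree $S$. Either $S$ is the whole tree or $\omega(S)>(2b/3-3)/2$. Thus $P_1=U\cap S$ and $P_2=U\setminus S$ both have charge at most $2b/3+2$.

Apply the first paragraph to the marks of $P_i$ to obtain $W_i$, and divide $P_i$ into $P_i\cap W_i$ and $P_i\setminus W_i$. Unite the half of $P_1$ of larger charge with the half of $P_2$ of smaller charge, and unite the other two halves. The numbers of marks are as required. Each union has charge at most

$$\tfrac12\big(\omega(U)+\max_i\omega(P_i)\big)\le 5b/6+1.$$

Its remaining boundary edges belong to $\partial S\cup\partial W_1\cup\partial W_2$, so there are at most $2j+1$ of them. The total is at most $5b/6+2j+2=b$. ∎

### 5.2 Reduction to Two Trees

**Definition 5.2:** An instance is *standard of thickness $w$* if its graph is $T[w]$ for a binary tree $T$, and the $2|F|$ candidate ends lie in the cliques of distinct leaves. It is *two-sided* if one edge of $T$ separates the two ends of every candidate.

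For lower bounds it suffices to consider standard instances of thickness $k+1$. To see this, take a decomposition of $G$ of width at most $k$. For each candidate end, attach a new leaf carrying a copy of a bag that contains it. Duplicate nodes to obtain a binary tree $T$. Label distinct vertices of each clique of $T[k+1]$ by the members of its bag, and place each candidate between the appropriately labelled vertices of its two leaves. Contracting equally labelled vertices shows that $G+Y$ is a minor of $T[k+1]+Y$ for every $Y$.

If $G$ is a forest, thickness one suffices: extend $G$ to a tree, attach the new leaves, and split vertices of high degree.

**Lemma 5.3:** Let $h\ge1$ be an integer, $K\ge2w-1+h$ and $0<\alpha\le1/2$. Suppose that every two-sided instance of thickness $w$ with $n\ge h$ candidates has room at least $\frac h4(n/h)^\alpha$. Then every standard instance of thickness $w$ with $m\ge h$ candidates has room at least $\frac h4\big(m/(3h)\big)^\alpha$.

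**Proof:** We use induction on $m$. Any $h$ candidates are feasible, which settles $m\le6h$.

Otherwise, count candidate ends and walk down to weight $4m/3$. This gives a tree edge with at least $2m/3$ ends on each side. If at least $m/3$ candidates cross it, apply the hypothesis to them.

If not, the two sides contain $m_1,m_2>m/6>h$ whole candidates, with $m_1+m_2>2m/3$. Therefore

$$(m_1/m)^\alpha+(m_2/m)^\alpha\ge\sqrt{1/6}+\sqrt{1/2}>1.$$

Apply induction to each side. Both resulting graphs are glued along cliques to the $2w$-clique of the separating edge, so the union of the two solutions is feasible by (T2). ∎

### 5.3 Recursive Halving

**Lemma 5.4:** If $400k\le K\le m$ and $j=\lfloor K/(200k)\rfloor$, then

$$R(k,K,m)\ge\tfrac1{15}\sqrt{Km}\,(K/m)^{2^{-j}}.$$

**Proof:** Put $w=k+1$, $b=12(j+1)$, $h=\lfloor K/2\rfloor$ and $\lambda=\frac14-2^{-j-1}$. Then $j\ge2$ and $(4b+4)w\le K$.

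Consider a two-sided instance of thickness $w$ with sides $V_1,V_2$. A *region* is a set $U=U_1\cup U_2$ with $U_i\subseteq V_i$ and $|\partial U_i|\le b$. Let $G_U$ be the subgraph of $T[w]$ induced by the cliques of $U$. The *border* of $U$ is the union of those cliques whose nodes meet $\partial U$, and has at most $2bw$ vertices.

We prove the following claim by induction on $d$. If $n$ candidates have both ends in $U$ and $\lambda^d(n+2)\ge h+2$, then $2^dh$ of them can be added to $G_U$ so that the result has a decomposition of width at most $K$ with the border inside one bag.

For $d=0$, choose any $h$ candidates. Take a decomposition of $G_U$ with bags of size at most $2w$. Insert the border, and one end of each chosen candidate, into every bag. The bags now have size at most $2w+2bw+h\le K$.

For $d\ge1$, mark the ends of the $n$ candidates and split both $U_1$ and $U_2$ by Lemma 5.1. Let $n_{il}$ count the candidates between part $i$ of $U_1$ and part $l$ of $U_2$. Name the parts so that $n_{11}+n_{22}\ge n/2$. With $\Delta=1+2^{-j-1}n$, we have

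$$|n_{11}-n_{22}|=|(n_{11}+n_{12})-(n_{12}+n_{22})|\le2\Delta.$$

Hence $n_{ii}\ge n/4-\Delta=\lambda n-1$, and so $n_{ii}+2\ge\lambda(n+2)$.

Apply induction to the region formed by the two first parts and to the region formed by the two second parts. Connect their border bags through a new bag holding both borders. This bag has at most $4bw$ vertices. It covers all edges between the two regions and contains the border of $U$. The claim follows.

Define $\alpha$ by $\lambda^\alpha=1/2$. Since $-\log_2(1-x)\le2x$ on $[0,1/2]$,

$$\frac12\ge\alpha=\frac1{2-\log_2(1-2^{1-j})}\ge\frac12-2^{-j}.$$

For an instance with $n\ge h$ candidates, apply the claim to $V_1\cup V_2$ with the largest admissible $d$. The room is at least

$$\frac h2\Big(\frac{n+2}{h+2}\Big)^\alpha\ge\frac h4(n/h)^\alpha.$$

Lemma 5.3 and $K/3\le h\le K/2$ now give $R(k,K,m)\ge\frac K{15}(m/K)^\alpha$, as required. ∎

Given a decomposition of $G$ of width $k$, this construction runs in polynomial time.

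### 5.4 Treewidth Three

Treewidth three does not leave enough space for accurate halving. Instead we look for a scale at which the candidates lie in subtrees of comparable size on both sides.

**Lemma 5.5:** Let $T_1,T_2$ be binary trees whose roots are joined by an edge. Let $n\ge1$ candidates form a matching between leaves of $T_1$ and leaves of $T_2$. Then at least $n^{1/72}$ of them can be added with treewidth at most three.

**Proof:** We use induction on $n$. If $n<256$, add any $\min(n,2)$ candidates.

Otherwise, let the *size* of a node, or of its subtree, be the number of candidate ends in that subtree. Put $r_i=2^{8\cdot4^i}$, so that $r_{i+1}=r_i^4$. An *$i$-piece* is a maximal subtree of size at most $n/r_i$. It is *large* if its size exceeds $n/r_{i+1}$.

The *level* of a candidate is the least $i\ge0$ for which both its ends lie in large $i$-pieces. It exists, because the index with $r_i\le n<r_{i+1}$ qualifies. Some level $i$ contains at least $n/2^{i+1}$ candidates. Write $r=r_i$.

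If $i=0$, let $X$ be the set of these candidates. If $i\ge1$, we may assume by symmetry that at least half of them have their $T_1$-end in an $(i-1)$-piece that is not large. Such a piece is also the $i$-piece of that end, and its parent has size above $n/r_{i-1}$. All nodes of size above $n/r_{i-1}$ are covered by at most $r_{i-1}=r^{1/4}$ downward paths from the root. So there is a set $X$ of at least $n/(2^{i+2}r^{1/4})$ level-$i$ candidates whose $i$-pieces in $T_1$ all hang from one such path $P$.

Each tree has at most $r^4$ large $i$-pieces. Link two of them if at least $|X|/(2r^8)$ members of $X$ run between them. This threshold is at least $n/r^9$. The linked pairs account for at least half of $X$, and each piece meets at most $n/r$ candidates. A maximal matching of linked pairs therefore has at least $|X|r/(4n)$ pairs.

- If $i=0$, this number is at least 32. Keep $2=r^{1/8}$ pairs.
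- If $i\ge1$, it is at least $r^{3/4}/2^{i+4}\ge r^{1/2}$. Order the pairs along $P$, breaking ties arbitrarily. By Erdős–Szekeres, keep at least $r^{1/4}$ pairs whose left-to-right order in $T_2$ is the same or the reverse.

Apply induction to each kept pair, with an auxiliary edge joining its two roots. In total this selects at least $r^{1/8}(n/r^9)^{1/72}=n^{1/72}$ candidates.

It remains to bound the treewidth. Let $H$ be the original tree with each kept piece reduced to its root, together with the auxiliary edges. If $i=0$, then $H$ is a tree plus two edges, and $TW(H)\le3$.

If $i\ge1$, consider the edge joining the roots of $T_1$ and $T_2$, together with the paths from the root of $T_2$ through the auxiliary edges to $P$. When their ends on $P$ are regarded as distinct, these form a plane tree whose leaves occur along $P$ in cyclic order. Apart from pendant trees, $H$ is thus a minor of a graph as in (T3), and again $TW(H)\le3$.

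The graphs given by induction are glued to $H$ along the auxiliary edges, so (T2) completes the proof. ∎

**Proof of Theorem 3.3(c):** In a two-sided instance, root each side at its end of the separating edge. Lemmas 5.5 and 5.3, with $w=h=1$, give room at least $\frac14(m/3)^{1/72}\ge m^{1/72}/5$ for every standard instance of thickness one and $K=3$. For thickness $k+1$, make the selection in the underlying tree and replace each node in each bag by its clique. The bags then have size at most $4(k+1)$. ∎

## 6. Instances with Little Room

We now give two constructions. The first limits the room to $O(\sqrt{Km})$, and the second forces the exponent below $1/2$.

### 6.1 A Random Matching

**Lemma 6.1:** If $1\le K\le m$, then $R(1,K,m)=O(\sqrt{Km})$, with an absolute implied constant.

**Proof:** Take a path $a_1,\dots,a_m,o,b_1,\dots,b_m$ and candidates $a_ib_{\pi(i)}$, where $\pi$ is a uniformly random permutation. Adding a fixed set of $y\ge K$ candidates gives, as a minor, the union of two Hamiltonian paths on $y$ vertices in uniformly random relative order. We count the ordered pairs of directed Hamiltonian paths on $y$ labelled vertices whose union has treewidth at most $K$.

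Such a union has a binary decomposition of width at most $K$ in which each bag is the topmost bag of at most one vertex. Repeatedly detach a minimal subtree containing the topmost bags of at least $K$ vertices. It contains at most $2K-1$ of them. Merge each detached part, and the final remainder, into one bag. This yields a decomposition with at most $2y/K$ bags, each of size at most $3K$.

The merged decomposition is determined by three things:

- its rooted tree, for which there are at most $16^y$ choices;
- the topmost bag of each vertex, with at most $(2y/K)^y$ choices;
- the subset that each bag inherits from its parent, with at most $64^y$ choices in total.

At most $18Ky$ ordered vertex pairs share a bag. Each path can therefore be chosen in at most $\binom{18Ky}{y-1}\le(49K)^y$ ways. Altogether there are at most $(C_0Ky)^y$ pairs of paths, for an absolute constant $C_0$.

The expected number of feasible sets of size $y$ is thus at most

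$$\binom my\frac{(C_0Ky)^y}{(y!)^2}\le\Big(\frac{e^3C_0Km}{y^2}\Big)^y.$$

This is less than one once $y>\sqrt{e^3C_0Km}$. ∎

### 6.2 The Arithmetic Instance

A complete binary tree is halved by a single cut. A complete ternary tree resists halving, since $1/2=0.111\ldots$ in base three. The next construction exploits this mismatch.

**Definition 6.2:** Given $k$ and $m$, let $q=\lceil k/2\rceil$ and $N=\lceil m/q\rceil$. For $B\in\{2,3\}$, let $T_B$ be the complete $B$-ary tree of least positive depth with at least $N$ leaves. Its nodes at depth $i$ are the residue classes modulo $B^i$, and each class is a child of the class containing it one level up. Join the two roots to form a tree $T$.

The *arithmetic instance* has graph $T[q]$. For each $x\in\{0,\dots,N-1\}$ it has $q$ candidates, forming a perfect matching between the cliques of the two leaves that contain $x$.

This graph has treewidth at most $2q-1\le k$, and its $qN\ge m$ candidates form a matching.

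For $U\subseteq V(T)$, let $\mu(U)$ and $\nu(U)$ be the fractions of the leaves of $T_2$ and of $T_3$ that belong to $U$. Call a number *$s$-sparse in base $B$* if it is a sum of at most $s$ terms $\pm B^\ell$ with $\ell\in\mathbb Z$.

**Lemma 6.3:** If $|\partial U|\le s-1$, then $\mu(U)$ is $s$-sparse in base two and $\nu(U)$ is $s$-sparse in base three. Moreover, at most $N\mu(U)\nu(U)+s^2$ integers $x\in\{0,\dots,N-1\}$ have both their leaves in $U$.

**Proof:** Along a path from the root of $T_B$, membership in $U$ changes only at edges of $\partial U$. So the indicator that the leaf of $x$ belongs to $U$ is a signed sum of at most $s$ indicators of residue classes: at most one for the root, and one per boundary edge. Taking densities proves sparsity.

Now multiply the sums for the two trees. By the Chinese remainder theorem, each of the at most $s^2$ products is, up to sign, the indicator of one class modulo some $2^i3^l$. The number of its members in $\{0,\dots,N-1\}$ differs from $N2^{-i}3^{-l}$ by at most one. Summing gives the bound. ∎

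We next show that every large feasible set, however it was found, admits a recursive splitting. For the rest of the section, put

$$s=\lceil144(K+1)/q\rceil+1,\qquad z=3s^2q.$$

**Lemma 6.4:** Let $Y$ be feasible in the arithmetic instance, with $|Y|\ge4z$. Then there is a rooted tree of *cells* $I$, each carrying sets $U_I\subseteq V(T)$ and $Y_I\subseteq Y$, with these properties.

1. The root carries $V(T)$ and $Y$. A cell is terminal exactly when $|Y_I|<4z$.
2. Every other cell has two children, which partition both of its sets. Each child receives between $1/4$ and $3/4$ of $Y_I$.
3. Every cell satisfies $|\partial U_I|\le s-1$ and $\mu(U_I)\nu(U_I)\ge1/N$.

**Proof:** Take a decomposition of $T[q]+Y$ of width at most $K$ on a binary tree $D$. We may assume that each edge of $Y$ has its own marked leaf, whose bag contains it. Assign each node of $T$ to a node of $D$ whose bag contains its clique.

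Starting from $V(D)$, apply Lemma 5.1 with $j=2$ recursively, stopping at sets with fewer than $4z$ marks. The resulting sets $I\subseteq V(D)$ are the cells, and $|\partial I|\le36$. Let $U_I$ consist of the nodes assigned to $I$, and let $Y_I$ consist of the edges whose marked leaves lie in $I$. The first two properties hold because $n/2-1-n/8\ge n/4$ for $n\ge8$. In particular, every cell has $|Y_I|\ge z$.

Let $S$ be the set of vertices that occur both in a bag of $I$ and in a bag outside $I$. Each occurs in the inner bag of an edge of $\partial I$, so $|S|\le36(K+1)$.

Number the vertices of each clique from $1$ to $q$. For $tt'\in\partial U_I$, each of the $q$ edges joining equally numbered vertices of $t$ and $t'$ has an end in $S$. Indeed, one end occurs inside $I$, the other occurs outside, and they share a bag. Since $T$ has maximum degree four, $q|\partial U_I|\le4|S|$. Hence $|\partial U_I|\le s-1$.

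If an edge of $Y_I$ has an end whose node lies outside $U_I$, that end belongs to $S$. As $Y$ is a matching, there are at most $|S|\le sq$ such edges. Lemma 6.3 now gives

$$3s^2q\le|Y_I|\le q\big(N\mu(U_I)\nu(U_I)+s^2\big)+sq,$$

and so $N\mu(U_I)\nu(U_I)\ge1$. ∎

### 6.3 The Two Bases Cannot Stay in Step

A single split can divide $\mu$ and $\nu$ in exactly the same proportion. The key point is that this cannot continue for long, even approximately.

**Lemma 6.5:** For every integer $s\ge1$ there are an integer $Q\ge1$ and a number $\gamma\in(0,1]$, with $Q,1/\gamma\le2^{O(s)}$, such that the following holds. Let $\mu_0,\dots,\mu_Q$ be positive and $s$-sparse in base two. Let $\nu_0,\dots,\nu_Q$ be positive and $s$-sparse in base three. Let $p_1,\dots,p_Q\in[1/4,3/4]$. Then, for some $i$,

$$\Big|\ln\frac{p_i\mu_{i-1}}{\mu_i}\Big|\ge\gamma\qquad\text{or}\qquad\Big|\ln\frac{p_i\nu_{i-1}}{\nu_i}\Big|\ge\gamma.$$

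**Proof:** Fix an absolute integer constant $A\ge5$ with $2^{A-1}>6\cdot3^\kappa(6A+6)^{2\kappa}$. Put

$$L=As,\qquad\delta=2^{s-L},\qquad Q=(6A+6)^{2s},\qquad\gamma=\delta/Q.$$

Let $x>0$ be $s$-sparse in base $B$, and fix a representation with the fewest terms. It has the form $x=\sum_\ell d_\ell B^\ell$ with $\sum|d_\ell|\le s$. Also $|d_\ell|\le B-1$, since $B$ equal terms could be merged. The leading digit $d_t$ is therefore positive, and

$$x\ge B^t-(B-1)(B^{t-1}+\dots+B^{t-s+1})=B^{t-s+1}.$$

Call $(d_t,\dots,d_{t-L+1})$ the *type* of $x$, and let $\tilde x$ be the number obtained by dropping all lower digits. The same lower bound holds for $\tilde x$, and $|x-\tilde x|<B^{t-L+1}$. Thus $|\ln x-\ln\tilde x|\le\delta$. Consequently, if $x$ and $x'$ have the same type, then $\ln(x/x')$ is within $2\delta$ of an integer multiple of $\ln B$.

A type is an integer vector of length $L$ whose absolute values sum to at most $s$. There are at most $2^s\binom{L+s}{s}\le(6A+6)^s$ of these, and hence at most $Q$ pairs of types. So there are indices $i<i'$ such that $\mu_i,\mu_{i'}$ have the same type and $\nu_i,\nu_{i'}$ have the same type.

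Suppose that the conclusion fails. Then both $\ln(\mu_i/\mu_{i'})$ and $\ln(\nu_i/\nu_{i'})$ are within $Q\gamma=\delta$ of

$$\tau=-\sum_{i<l\le i'}\ln p_l\ \in\ [\ln(4/3),\,Q\ln4].$$

It follows that $u\ln2$ and $v\ln3$ are within $3\delta$ of $\tau$ for some integers $u,v$. Since $\delta\le1/16$, we have $1\le u,v\le3Q$. Inequality (1) gives $(3Q)^{-\kappa}\le6\delta$, that is,

$$2^{(A-1)s}\le6\cdot3^\kappa(6A+6)^{2\kappa s}.$$

Taking $s$-th roots contradicts the choice of $A$. ∎

### 6.4 Accumulating the Loss

**Theorem 6.6:** There is an absolute constant $C_1$ such that, for $\rho=K/k\ge1$, the arithmetic instance has room at most

$$C_1\rho^2q\,N^{1/2-2^{-C_1\rho}}.$$

**Proof:** Let $Y$ be feasible and put $Z=|Y|/(4z)$. Take $Q$ and $\gamma$ from Lemma 6.5, and put $\theta=\gamma^2/(5Q)$. We show that $Z\le2N^{1/2-\theta/6}$, for which we may assume $Z\ge1$.

Descend at random through the cells of Lemma 6.4, choosing each child with probability proportional to $|Y_I|$. Let $p_i$ be the probability of the choice made at step $i$. Let $\mu_i,\nu_i$ be the two measures of the cell reached, so that $\mu_0=\nu_0=1$. Define

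$$\xi_i=\ln\frac{p_i\mu_{i-1}}{\mu_i},\qquad\eta_i=\ln\frac{p_i\nu_{i-1}}{\nu_i}.$$

If the descent ends at $I$, the sum telescopes:

$$\sum_i(\xi_i+\eta_i)=\ln\frac{(|Y_I|/|Y|)^2}{\mu(U_I)\nu(U_I)}\le\ln\frac N{Z^2}.\tag{2}$$

Both measures are additive over the two children of a cell. Hence, given the current cell, $e^{-\xi_i}$ and $e^{-\eta_i}$ each have expectation one. With $\varphi(t)=t-1+e^{-t}$, this gives

$$\mathbb E\sum_i(\xi_i+\eta_i)=\mathbb E\sum_i\big(\varphi(\xi_i)+\varphi(\eta_i)\big).\tag{3}$$

The function $\varphi$ is nonnegative, and $\varphi(t)\ge\gamma^2/3$ whenever $|t|\ge\gamma$. By Lemmas 6.3 and 6.5, every block of $Q$ consecutive steps of any descent contributes at least $\gamma^2/3$ to the sum on the right. Every descent has at least $\log_4Z$ steps. Combining this with (2) and (3),

$$\ln\frac N{Z^2}\ge\frac{\gamma^2}3\Big(\frac{\log_4Z}Q-1\Big)\ge\theta\ln Z-1.$$

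Thus $Z\le(eN)^{1/(2+\theta)}\le2N^{1/2-\theta/6}$, and $|Y|\le24s^2qN^{1/2-\theta/6}$. Finally, $s\le578\rho$ and $\theta\ge2^{-O(s)}$. ∎

All the parts of the main theorem are now in place.

**Proof of Theorem 3.2:** The lower bound follows from Lemma 5.4 with $c=1/400$.

For the upper bound, let $k\le K\le m$ and $\varepsilon=2^{-C_1\rho}$. Since $m/K\le N\le2m/q$ and $q\le K$, Theorem 6.6 and Lemma 6.1 give, for an absolute constant $C_2$,

$$R\le C_2\rho^2\sqrt{Km}\,(K/m)^\varepsilon\qquad\text{and}\qquad R\le C_2\sqrt{Km}.$$

Take the geometric mean with weights $1/\rho$ and $1-1/\rho$. As $\rho^{2/\rho}\le3$, we obtain $R\le3C_2\sqrt{Km}\,(K/m)^{\varepsilon/\rho}$. It remains to note that $\varepsilon/\rho\ge2^{-(C_1+1)\rho}$. ∎

## 7. Consequences for Bayesian Networks

Every graph used in our upper bounds is chordal, so it has an acyclic orientation that needs no moralizing edges. Orient the candidates along a topological order of it. The skeleton of any augmented network is contained in its moralized graph, so all our upper bounds hold for Bayesian networks. The obstruction can also be expressed in terms of likelihood.

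**Corollary 7.1:** For every $m$ there is a distribution on $O(m)$ variables, each with at most 256 states, whose Chow–Liu tree is unique and has Kullback–Leibler error $m$ bits. For every $K\ge1$, a network of treewidth at most $K$ whose skeleton contains this tree reduces the error by at most $C_1K^2m^{1/2-2^{-C_1K}}$ bits.

**Proof:** Take the arithmetic instance with $k=1$. Put two independent fair bits on each edge of $T$ and one on each candidate. Let the variable at a node list the bits on its incident edges and candidates, of which there are at most eight.

The mutual information between a variable and a set of parents is the number of bits that it shares with them. Hence $T$ is the unique Chow–Liu tree. For any structure, the least attainable error is $\sum_vH(X_v\mid\mathbf{Pa}_v)-H(X)$. This equals the number of bits on pairs missing from the skeleton. Now apply Theorem 6.6. ∎

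The lower bounds survive moralization when each variable is offered at most one new parent, as happens in a chain.

**Corollary 7.2:** Consider a network of treewidth at most $k$ and $m$ candidate arcs with distinct heads, all consistent with one topological order. If $K\ge2k+1$, at least $R(k,\lfloor(K-1)/2\rfloor,m)$ of the arcs can be added with treewidth at most $K$.

**Proof:** Choose a largest feasible set for the moralized graph and the bound $\lfloor(K-1)/2\rfloor$, together with a decomposition witnessing feasibility. For each chosen arc $u\to v$, insert $u$ into every bag that originally contained $v$. Bag sizes at most double. The bags containing $u$ remain connected, because $u$ and $v$ shared a bag. A bag that held the old family of $v$ now holds its new family. ∎

## 8. Discussion and Future Work

We have shown how far the additions of Elidan and Gould (2008) can be enlarged in the worst case. No definition of a treewidth-friendly set can promise more than one edge for a single extra unit of treewidth when $k\ge2$, or more than two when $k=1$. A sufficiently large constant-factor increase buys polynomially many edges, with exponent $1/2-2^{-\Theta(K/k)}$. These limits do not apply to learners that may discard edges, such as those of Nie et al. (2014).

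The closest earlier results concern agreement subtrees. Two agreeing trees joined at their leaves have treewidth at most two (Bryant and Lagergren, 2006), whereas two arbitrary trees can produce linear treewidth (Kelk et al., 2017). Markin (2018) proved that logarithmic agreement is always available, which is the best possible order. Lemma 5.5 shows that treewidth three already gives a polynomial guarantee. For balanced trees, Bordewich et al. (2020) proved agreement on $n^{0.17}$ leaves and gave examples with agreement $o(\sqrt n)$. For random trees, Budzinski and Sénizergues (2023) proved an upper bound of $n^{1/2-\varepsilon}$. These upper bounds rely on exact agreement. To our knowledge, Theorem 6.6 is the first power saving that holds at every fixed treewidth.

Several ideas in our proofs have earlier sources. Keeping opposite classes of a two-by-two table appears in Martin and Thatte (2013) and Bordewich et al. (2020). The use of small subtrees hanging from a path follows Markin (2018). Lemma 6.1 adapts the first-moment argument of Bryant et al. (2003) to the two-path graphs of Ahal and Rabinovich (2008). Accumulating mismatches along a random descent is the strategy of Budzinski and Sénizergues (2023). The residue construction comes from the point sets of Halton (1960), and Stewart (1980) used Baker's method to limit sparse expansions in two bases.

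Some questions remain open. We have not matched the constants $c$ and $C$, and we do not know the best exponent for a tree at treewidth three. For $k\ge2$, the least $K$ at which $R$ grows polynomially in $m$ lies between $2k$ and $4k+3$, and its exact value is unknown. It would also be useful to extend the results from single edges to whole candidate parent sets.
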